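\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\alg}{\mathrm{ALG}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\CR}{\mathcal{C}}

\title{Shifted Regularizers and the Price of Page Sizes\\ in Randomized Caching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized paging has competitive ratio $H_k\sim\ln k$. For \emph{generalized caching}, where pages have sizes and costs, the ratio is known to be $\Theta(\log k)$. We show that its leading constant is strictly larger than $1$. With $g$ distinct sizes, $4\le g\le k$, the ratio is at least $\ln k+\Omega(\sqrt{\ln k\ln g})$, even if all costs are equal and all sizes agree to within a factor $1+5/k$. Conversely, when sizes and costs vary by a bounded factor, we attain the ratio $(1+o(1))\ln k$ for $g=k^{o(1)}$, and $(2+o(1))\ln k$ for every $g$. In this range, caching is therefore asymptotically as easy as paging if and only if $g=k^{o(1)}$. Our algorithms regard the sizes of the pages missing from the optimal cache as a \emph{drifting adversary}, and track them with an entropy that is \emph{shifted} to have a bounded gradient. The lower bound shows that the resulting regret term cannot be avoided.
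\end{abstract}

\section{Introduction}
\label{sec:intro}

In generalized caching, an online algorithm manages a cache of capacity $k$. Every page $p$ has a size $s_p\ge1$ and a fetching cost $w_p$. Requests arrive one at a time. The requested page must be placed in the cache, and other pages may have to be evicted to make room. The total fetching cost is compared with that of the offline optimum, $\opt$. \emph{Paging} is the case of unit sizes and costs. Two other classical cases are the \emph{fault model} ($w_p=1$) and the \emph{bit model} ($w_p=s_p$).

For deterministic algorithms, sizes are free. The optimal competitive ratio for paging is $k$~\cite{ST85}, and Cao and Irani~\cite{CI97} and Young~\cite{Young02} attain the same ratio with arbitrary sizes and costs.

For randomized algorithms, the ratio of paging is exactly the harmonic number $H_k$~\cite{Fiat91,MS91}. Irani~\cite{Irani02} gave $O(\log^2k)$-competitive algorithms for the fault and bit models. Bansal, Buchbinder and Naor~\cite{BBN-gen} extended their primal-dual method for weighted paging~\cite{BBN-w} to obtain $O(\log k)$ in these two models and $O(\log^2k)$ in general. Adamaszek, Czumaj, Englert and R\"acke~\cite{ACER12} then obtained $O(\log k)$ in general. These primal-dual algorithms solve a linear program online and lose a constant factor in rounding it. On the other side, all lower bounds known to us use unit sizes and have the form $(1+o(1))\ln k$.

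A separate line of work concerns learning against a comparator that changes over time. Blum and Burch~\cite{BB00} and Buchbinder, Chen, Naor and Shamir~\cite{BCNS12} relate this problem to competitive analysis. Bera, Choudhury, Das, Roy and Thatchachar~\cite{Bera13} explain the updates of~\cite{BBN10,BCNS12} by one principle. Mirror descent tolerates a drifting comparator when the gradient of its regularizer is bounded, and the entropy acquires this property once its argument is shifted.

We use this principle to answer the following question. \emph{Are sizes also free for randomized caching, at least to first order? That is, is the ratio $(1+o(1))\ln k$ attainable?}

\subsection{Our Contribution}

The answer is no in general, and the obstruction is the \emph{number} of distinct sizes. An algorithm has to discover two things about each page that $\opt$ evicts: its size, and its identity among the pages of that size. The identity can be learned for about $\ln k$ misses, because each miss forces one replacement anyway. The size carries only $\ln g$ nats of information when there are $g$ sizes. However, changing the size of one missing page may force changes to other missing pages, so sizes have to be learned slowly. At learning rate $\eps$ the excess cost is roughly $\eps\ln k+(\ln g)/\eps$, the usual tradeoff of drifting regret.

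Let $\CR(k,g,R)$ be the optimal randomized ratio when there are at most $g$ distinct sizes and all sizes and costs lie in $[1,R]$. Our results are as follows.
\begin{itemize}
\item \emph{Few sizes:} For every $\eps\in(0,1]$ we prove $\CR(k,g,R)\le(1+\eps)\ln k+O\big((R/\eps)^{12}\ln(2g)\big)$ (Theorem~\ref{thm:few}).
\item \emph{Many sizes:} For $4\le g\le k$ we prove a lower bound of $\ln k+\Omega(\sqrt{\ln k\ln g})$, in both the fault and the bit model (Theorem~\ref{thm:lower}). Hence generalized caching has ratio at least $(1+c)\ln k$ for an absolute constant $c>0$ and all large $k$. For fixed $R$ we also prove an upper bound of $(2+o(1))\ln k$, whatever the number of sizes (Theorem~\ref{thm:two}).
\item \emph{Tightness:} For fixed $R>1$, we have $\CR(k,g,R)=(1+o(1))\ln k$ if and only if $g=k^{o(1)}$. Suppose in addition that the total size of all pages exceeds $k$ by at most a constant $m\ge3$, as in our lower bound. Then the ratio is $\ln k+\Theta(\sqrt{\ln k\ln g})$ throughout the range $\ln k\le g\le k$ (Corollary~\ref{cor:main}).
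\end{itemize}
We do not determine the exact leading constant for many sizes, and the value $c=2\cdot10^{-4}$ given by our proof is not optimized. Our upper bounds improve on~\cite{ACER12} only when $R$ is bounded or grows slowly with $k$.

Several ingredients are borrowed. Lemma~\ref{lem:track} is the shifted update of~\cite{BBN10,BCNS12}, in the form given in~\cite{Bera13}, and combining online algorithms through an experts algorithm follows~\cite{BB00}. The process in Section~\ref{sec:warmup} is a variant of the fractional algorithm of~\cite{BBN-w}. A split between a global strategy over classes of pages and a local strategy within each class appears in~\cite{BCKPV22}. We separate pages by random colors as in~\cite{AYZ95}. The stages of our lower bound follow the pattern of the regret lower bound of Ben-David, P\'al and Shalev-Shwartz~\cite{BPS09}.

The broader lesson is that page sizes add a drifting regret term to the competitive ratio of paging, and that this term is a real cost which no rounding scheme can remove.

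\subsection{Organization}
Section~\ref{sec:prelim} fixes notation and states the tracking lemma. Section~\ref{sec:few} gives the algorithm for few sizes. Section~\ref{sec:many} proves the lower and upper bounds for many sizes. The proofs of the tracking lemma and of a rounding lemma are in the Appendix.

\section{Preliminaries}
\label{sec:prelim}

An \textbf{instance} consists of a capacity $k$ and a finite set of pages with sizes and costs in $[1,R]$, where $R\le k$. It is known to the algorithm. For a set $Z$ of pages, $s(Z)$ and $w(Z)$ denote its total size and total cost. The \textbf{overflow} of an instance is the total size of its pages minus $k$.

Caches start empty, and round $t$ serves the request $r_t$. An algorithm is \textbf{$c$-competitive} if $\E[\alg]\le c\cdot\opt+d$ on every fixed request sequence, where $d$ depends only on the instance. The cost of fetches exceeds the cost of evictions by at most $Rk$, so in upper bounds we charge the algorithm for evictions.

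A \textbf{hole} of $\opt$ is a page $p$, together with a maximal run of rounds after the first request to $p$ at the end of which $p$ is missing from the cache of $\opt$. The weight of the hole is $w_p$. Distinct holes follow distinct fetches. Hence the total weight of the holes, and also their number, is at most $\opt$.

For $\theta>0$, the \textbf{shifted entropy} on $[0,1]$ is $\psi(x)=(x+\theta)\ln(1+x/\theta)-x$. Its derivative lies in $[0,\Lambda]$, where $\Lambda=\ln(1+1/\theta)$. The derivative of its \textbf{Fenchel conjugate} is
\[
F(u)=\min\{1,\ \theta(e^u-1)\}\qquad(u\ge0).
\]
We will use that $F(0)=0$, that $F(u)=1$ for $u\ge\Lambda$, and that $F'\le F+\theta$.

Given an online sequence of distributions $q_t$, the \textbf{maximal coupling} maintains a sample from $q_t$ that moves to $i$ in step $t$ with probability $(q_{t,i}-q_{t-1,i})^+$. The following lemma is proved in Appendix~\ref{app:track}.

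\begin{lemma}[Tracking Lemma]
\label{lem:track}
Let $D>0$ and $\eps\in(0,1]$. Cost vectors $c_t\in[0,\infty]^N$, each with a finite entry, are revealed online. There is a randomized rule that picks an expert $e_t\in[N]$ of finite cost after seeing $c_t$, such that for every sequence $(e_t^*)$ that switches at most $z$ times,
\[
\E\Big[\sum_tc_t(e_t)+D\cdot\#\{t\ge2:e_t\ne e_{t-1}\}\Big]
\le(1+2\eps)\Big(\sum_tc_t(e^*_t)+(z+1)\frac{D\ln(N+1)}{\eps}\Big).
\]
\end{lemma}

\section{The setting of few sizes}
\label{sec:few}

The algorithm has parameters $0<\eps\le\delta\le1$ and an integer $L\ge1$. We set
\[
\theta=\frac{\eps\delta}{2k},\qquad K=\frac{128R^2}{\delta^3},\qquad A=\Lambda+\frac K\eps,\qquad L_0=\frac{K+1}{\delta}.
\]
Note that $A\le\ln k+O(K/\eps)$.

\subsection{Warmup: A primal-dual algorithm with a safety margin}
\label{sec:warmup}

We first give an algorithm that is nearly optimal whenever $\opt$ is missing many relevant pages. Let $I(p,t)$ be the interval between requests to $p$ that contains round $t$. Let $S$ range over the sets of pages requested so far that contain $r_t$. A relaxation of $\opt$ and its dual are
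\[
\begin{array}{ll||ll}
\min&\displaystyle\sum_{p,I}w_px_{p,I}&\max&\displaystyle\sum_{t,S}(s(S)-k)\,y_{t,S}\\[1.2em]
\text{s.t.}&\displaystyle\sum_{p\in S\setminus\{r_t\}}s_px_{p,I(p,t)}\ge s(S)-k\quad&
\text{s.t.}&\displaystyle\sum_{t\in I}\sum_{S\ni p}s_p\,y_{t,S}\le w_p\\[1.4em]
&x\ge0&&y\ge0.
\end{array}
\]

The deterministic \emph{background process} maintains a set $S$ of \emph{live} pages and a clock $\tau$. Each live page has an \emph{age} $u_p\in[0,A]$. Put $x_p=F(u_p)$ for live pages and $x_p=0$ otherwise, and let
\[
\Delta=s(S)-k,\qquad \mu=\sum_ps_px_p .
\]
In round $t$, the page $r_t$ is made live and its age is held at $0$. Then the following step is repeated as long as $\Delta>0$ and $\mu<(1+\delta)\Delta+K$:
\begin{quote}
If some live page has age $A$, \emph{retire} one such page by removing it from $S$. Otherwise advance $\tau$, raising the age of each live $p\ne r_t$ at rate $s_p/w_p$.
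\end{quote}
The loop ends because $s_{r_t}\le k$. The clock time spent in round $t$ with live set $S$, divided by $A$, is a feasible dual solution $y_{t,S}$. We will apply weak duality to it one hole at a time.

Subscripts $t$ on $\Delta$ and $\mu$, and superscripts $t$ on $x$, refer to the end of round $t$. At that moment,
\begin{equation}
\label{eq:inv}
\Delta_t>0\ \Rightarrow\ \mu_t\ge(1+\delta)\Delta_t+K,\qquad |S|\le\frac{2k}\delta,\qquad \mu_t\le2\Delta_t^++K+2R.
\end{equation}
The first statement is the stopping rule. Together with $\mu\le s(S)=k+\Delta$ it gives $\Delta_t\le k/\delta$, and hence the second. For the third, $\mu$ increases only while it is below $2\Delta+K$. Also, $\Delta$ decreases only at a retirement, by at most $R$, and $\mu<2\Delta+K$ just before.

Let $O_t$ be the set of pages that are live at the end of round $t$ and missing from the cache of $\opt$. Then $s(O_t)\ge\Delta_t$. A hole is \emph{open} in a round $t$ of its run if its page lies in $O_t$. During round $t$, let $\phi$ be the total size of the currently live pages that $\opt$ is missing at the end of the round. Define
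\[
\Phi_t=\int_{\text{round }t}\phi\,d\tau,\qquad \Gamma_t=\sum_pw_p(x_p^t-x_p^{t-1})^+ .
\]

\begin{lemma}
\label{lem:frac}
\begin{enumerate}
\item[(i)] A hole of weight $w$ contributes at most $Aw$ to $\sum_t\Phi_t$.
\item[(ii)] We always have $\Gamma_t\le2K\Phi_t$. If $|O_t|\ge L_0$, then $\Gamma_t\le(1+3\delta)\Phi_t$.
\item[(iii)] The total cost of the retired pages, counted with multiplicity, is at most $2\eps A\cdot\opt$.
\end{enumerate}
\end{lemma}

\begin{proof}
A hole on page $p$ contributes $s_p\,d\tau=w_p\,du_p$, and the age of $p$ is not reset during the hole. This gives (i).

While the clock runs we have $\phi\ge\Delta>0$, and therefore $\phi\ge\max\{\Delta,1,|O_t|\}$. Since $F'\le F+\theta$,
\[
\sum_pw_p\frac{dx_p}{d\tau}\le\mu+\theta(k+\Delta)\le(1+2\delta)\Delta+K+1 .
\]
The right side is at most $2K\phi$. It is at most $(1+3\delta)\phi$ if $|O_t|\ge L_0$. This gives (ii).

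Before $p$ is retired, it has $x_p=1$ while its age grows from $\Lambda$ to $A$. This contributes $Kw_p/\eps$ to $\int\mu\,d\tau$. By the display and (i), $\int\mu\,d\tau\le2KA\cdot\opt$, which gives (iii).
\end{proof}

The margin in \eqref{eq:inv} allows us to round by independent sampling, with almost no loss. The proof is in Appendix~\ref{app:round}.

\begin{lemma}
\label{lem:round}
One can choose online random sets $Y^t$ of live pages, with $r_t\notin Y^t$ and $s(Y^t)\ge\Delta_t$, such that $\E\,w(Y^t)\le2R\mu_t$ and
\[
b_t:=\E\,w(Y^t\setminus Y^{t-1})\le\Gamma_t+\xi_t,\qquad\text{where }\ \xi_t\ge0,\quad\sum_t\xi_t=O(\delta A\cdot\opt+k).
\]
\end{lemma}

Caching $S\setminus Y^t$ is a valid algorithm. By the two lemmas,
\begin{equation}
\label{eq:crude}
\sum_tb_t=O(KA\cdot\opt+k).
\end{equation}
The factor $K$ is lost only in rounds in which $O_t$ is small. In those rounds we will learn the sizes of the pages of $O_t$.

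\subsection{Drifting Regret for the Missing Sizes}
\label{sec:drift}

\begin{theorem}
\label{thm:few}
\begin{enumerate}
\item[(a)] For every $\eps\in(0,1]$,
\[
\CR(k,g,R)\le(1+\eps)\ln k+O\big(R^8\eps^{-11}\ln(2gR/\eps)\big).
\]
\item[(b)] If $k\ge3$, $\ln k\le g\le k$, and the overflow is at most $m$, then the ratio $\ln k+O_{m,R}(\sqrt{\ln k\ln g})$ is attainable.
\end{enumerate}
\end{theorem}

\begin{proof}
Give each page an independent uniform \emph{color} in $[Q]$, where $Q=\lceil KL^2/\eps\rceil$. A \emph{cell} is the set of all pages of one size and one color. A page is \emph{eligible} in round $t$ if it is live at the end of the round and differs from $r_t$.

\medskip\noindent\textbf{Tokens.}
Each cell has a \emph{token}, which proposes one eligible page of the cell to be left out of the cache. The token has its own clock and its own ages $v_p$, and $v_p$ is reset to $0$ when $p$ is requested. It acts after the background process in each round. If the cell has no eligible page, the token is absent. Otherwise it advances its clock, raising each eligible $v_p$ at rate $1/w_p$, until the values $F(v_p)$ of the eligible pages sum to $1$. Its position follows this distribution by the maximal coupling.

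The \emph{cost} of a token in a round is the expectation of the cost $w_p$ of the page that it moves to, counted as $0$ if it does not move. Its \emph{guaranteed size} is the common size of the pages of its cell.

\begin{claim}
\label{cl:token}
If a page $p$ is eligible throughout an interval of rounds, then the token of its cell costs at most $(1+\eps)\Lambda w_p$ in total in these rounds.
\end{claim}

Indeed, the clock cannot run once $v_p=\Lambda$, so it advances by at most $\Lambda w_p$. By $F'\le F+\theta$ and \eqref{eq:inv}, the cost per unit of clock time is at most $1+\theta|S|\le1+\eps$.

\medskip\noindent\textbf{The algorithm.}
A \emph{team} is a set of at most $2L$ tokens that range over pairwise disjoint sets of pages. It is \emph{valid} in round $t$ if all its tokens are present and their guaranteed sizes sum to at least $\Delta_t$. We apply Lemma~\ref{lem:track} to the following experts.
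\begin{itemize}
\item Each team proposes the positions of its tokens. Its cost is the sum of their costs if it is valid, and $\infty$ otherwise.
\item The \emph{background expert} proposes $Y^t$. Its cost is $b_t$.
\end{itemize}
The cache consists of the live pages that the chosen expert $e_t$ does not propose. It contains $r_t$ and has size at most $k$. Given the colors, the cost vectors are deterministic, and the choice of experts is independent of the coins used by the tokens and by $Y^t$.

Apart from retirements, a round with $e_t=e_{t-1}$ has expected eviction cost at most $c_t(e_t)$. In a round with a switch, we pay at most the cost of the whole new proposal. For a team this is at most $2RL$. If we switch to the background expert, some team was valid in round $t-1$, so $\Delta_t\le\Delta_{t-1}+R\le2RL+R$. By \eqref{eq:inv} and Lemma~\ref{lem:round}, the expected payment is at most
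\[
D:=2R(8RL+K)
\]
in both cases. If there are $M$ tokens, then there are at most $(M+1)^{2L}+1$ experts. Lemmas~\ref{lem:track} and~\ref{lem:frac}(iii) now show that for every sequence $(e^*_t)$ with at most $3\cdot\opt$ switches,
\begin{equation}
\label{eq:master}
\E[\alg]\le(1+2\eps)\,\E\sum_tc_t(e_t^*)+O\Big(\eps A+\frac{DL\ln(M+1)}{\eps}\Big)\opt+d .
\end{equation}
The sequence may depend on the colors and on the future, and $d$ does not depend on the requests. Here $M\le gQ$.

\medskip\noindent\textbf{The drifting comparator.}
For (a), take $\delta=\eps$ and $L=\lceil L_0(1+R/\eps)\rceil$. A \emph{crowded period} is a maximal run of rounds with $|O_t|>L_0$ that contains a round with $|O_t|>L$. All other rounds are \emph{calm}, and satisfy $|O_t|\le L$.

In a calm round in which the pages of $O_t$ have distinct colors, let $e_t^*$ be the team formed by the tokens of their cells. It is valid, since the pages of $O_t$ are eligible and $s(O_t)\ge\Delta_t$. In all other rounds let $e_t^*$ be the background expert. This sequence switches only when $O_t$ changes, hence at most twice per hole.

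Let $W_1$ be the weight of the holes that contribute to $\Phi_t$ in some crowded round. Let $W_2$ be the weight of the holes that are open in some calm round. The cost of the comparator has three parts.
\begin{enumerate}
\item Crowded rounds cost at most $(1+3\delta)AW_1+O(\delta A\cdot\opt+k)$, by Lemmas~\ref{lem:frac} and~\ref{lem:round}.
\item Rounds served by teams cost at most $(1+\eps)\Lambda W_2$. This is Claim~\ref{cl:token}, applied to the interval in which each hole is open.
\item A calm round has a repeated color with probability at most $L^2/Q\le\eps/K$. Neither $O_t$ nor $b_t$ depends on the colors. By \eqref{eq:crude}, these rounds cost $O(\eps A\cdot\opt+k)$ in expectation.
\end{enumerate}

It remains to show that few holes are counted in both $W_1$ and $W_2$. A hole can contribute to $\Phi_t$ only in the rounds in which it is open, which are consecutive, and in the round in which its page is retired. So a hole counted twice is open in a calm round adjacent to a crowded period. Such a round has $|O_t|\le L_0$. At least $L-L_0$ holes open during each crowded period, so there are at most $\opt/(L-L_0)$ such periods. Therefore
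\[
W_1+W_2\le\opt+2RL_0\cdot\frac{\opt}{L-L_0}\le(1+2\eps)\,\opt .
\]
By \eqref{eq:master}, the competitive ratio is at most $(1+O(\eps))A+O(DL\ln(gQ+1)/\eps)$. We have $L=O(R^3\eps^{-5})$ and $D=O(R^5\eps^{-5})$. Rescaling $\eps$ by a constant proves (a).

\medskip\noindent\textbf{Bounded overflow.}
The argument used only that the caches of $\opt$ are feasible and that its holes weigh at most $\opt$. For (b), replace $\opt$ by the following solution. It starts from a maximal cache and fetches only requested pages. While it is over capacity, it evicts a page that $\opt$ is missing. Its missing pages always have total size less than $m+R$. Between consecutive requests to a page, or after the last one, it has at most one hole on that page, and only if $\opt$ has one. So its holes weigh at most $\opt$.

Take $\delta=1$ and $L=\lceil m+R\rceil$. Then every round is calm, and only parts 2 and 3 of the cost remain. The ratio is at most
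\[
(1+O(\eps))\ln k+O_{m,R}\big(\eps^{-1}\ln(2g/\eps)\big).
\]
The choice $\eps=\sqrt{\ln g/\ln k}$ proves (b).
\end{proof}

\section{The setting of many sizes}
\label{sec:many}

We now show that the regret term is necessary. We then show that, for fixed $R$, it at most doubles the leading constant.

\subsection{The lower bound}

In our instance $\opt$ leaves out two pages of complementary sizes, and the adversary reveals these sizes by a binary search. In each step it offers two options of equal expected cost, and afterwards keeps the one that turned out to be cheaper. The fluctuations arrive in pieces so small that it never pays to change both pages in order to avoid one of them.

\begin{theorem}
\label{thm:lower}
Let $k$ be sufficiently large, and let $J$ be an integer with $1\le J\le10^{-4}\ln k$. There is an instance with unit costs, overflow at most $3$, and $2^{J+1}$ distinct sizes in $[1,1+5/k]$, on which every randomized algorithm has competitive ratio at least
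\[
\ln k+\tfrac1{40}\sqrt{J\ln k}-3 .
\]
\end{theorem}

\begin{proof}
Let $n$ be the even integer with $k-1<n\le k+1$. Put $\bar s=k/(n-2)$, which lies in $[1+1/k,1+4/k]$, and
\[
\nu=\lfloor n/2^{J+1}\rfloor,\qquad\lambda=\lfloor(\ln\nu)/J\rfloor .
\]
For each $a\in[2^J]$ there are two \emph{classes} $P_a^+$ and $P_a^-$. Each has $\nu$ pages, of size $\bar s+a2^{-J}/k$ and $\bar s-a2^{-J}/k$ respectively. We add filler pages, equally many of each of the two sizes with $a=1$, to reach $n$ pages. The overflow is $2\bar s$.

Consequently, at least two pages are missing from any cache. If exactly two non-filler pages are missing and one lies in $P_a^-$, then the other lies in some $P_{a'}^+$ with $a'\ge a$.

\medskip\noindent\textbf{The requests.}
The sequence consists of independent \emph{phases}. At the start of a phase only the fillers are \emph{marked}. At the start, and whenever more pages become marked, the adversary issues a \emph{batch} of $\lceil k\rceil$ sweeps through all marked pages. Unmarked pages are not requested.

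Every non-filler page draws an independent exponential threshold of mean $1$. It accumulates \emph{exposure}, and becomes marked when its exposure reaches its threshold. Exposure is assigned in $J$ stages and an endgame. We maintain an interval $I$ of indices, initially $[2^J]$.

In a stage, split $I$ into its upper half $I_1$ and its lower half $I_2$, and let
\[
U=\bigcup_{a\in I_1}P_a^+,\qquad V=\bigcup_{a\in I_1}P_a^-,\qquad W=\bigcup_{a\in I_2}(P_a^+\cup P_a^-).
\]
The stage lasts for time $\lambda/10$. Pages of $U\cup V$ are exposed at rate $5$, and pages of $W$ at rate $6$. In addition, \emph{bursts} arrive in a Poisson process of rate $10$. During a burst, time is paused and the exposure of every page of $U$ grows continuously by $1/5$. The number $X$ of bursts is Poisson with mean $\lambda$. At the end of the stage, we replace $I$ by $I_1$ if $X<\lambda$, and by $I_2$ otherwise. All pages belonging to the discarded half are marked.

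After $J$ stages one index $a^*$ remains. In the endgame, each of $P_{a^*}^+$ and $P_{a^*}^-$ is exposed at rate $1$ for as long as it has at least two unmarked pages. Then the phase ends.

Let $E^+$ and $E^-$ be the exposures of these two classes at the end of the stages. They and $a^*$ depend only on the bursts, so they are independent of the thresholds. A stage adds $\lambda+X/5$ to $E^++E^-$ if $X<\lambda$, and adds $6\lambda/5$ otherwise. Stirling's bound $\lambda!\le e\sqrt\lambda\,(\lambda/e)^\lambda$ gives $\E(\lambda-X)^+=\lambda\Pr[X=\lambda]\ge\sqrt\lambda/e$. Hence
\begin{equation}
\label{eq:exposure}
\E[E^++E^-]\le J\Big(\frac{6\lambda}5-\frac{\sqrt\lambda}{5e}\Big).
\end{equation}
A stage adds at most $0.7\lambda$ to each of $E^+$ and $E^-$. So both are always at most $0.7\ln\nu$.

\medskip\noindent\textbf{Offline cost.}
With probability at least $1-2\exp(-\nu^{0.3})$, both final classes have an unmarked page when the endgame begins. Then each contains a page that is not requested in the phase. The offline algorithm leaves out these two pages, and moves there from its previous missing pair at cost at most $2$. Otherwise it serves each of the $O(k^3)$ requests of the phase at cost at most $2$, always leaving out a pair of complementary sizes. As $\nu\ge\sqrt k$, its expected cost per phase is at most $2+1/k$.

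\medskip\noindent\textbf{Online cost.}
By Yao's principle we may fix a deterministic algorithm. Charge it $4/5$ per fetch and $1/5$ per eviction. Its total charge is at most its cost.

If the cache changes in every sweep of some batch, call the phase \emph{spoiled}. That batch is charged at least $k/5$. The bounds below use at most $2$ of the charge of any batch. At any moment, the part of them that remains to be collected has conditional expectation $O(\ln k)$. So for large $k$ a spoiling batch pays for all that remains, and it suffices to argue up to the time at which the phase is spoiled.

Until then, each batch has a sweep in which the cache does not change. Let $Z$ be the set of missing pages in the first such sweep of the latest batch. It consists of unmarked pages and is determined by the past. A change from $Z$ to $Z'$ is charged at least $\frac45|Z\setminus Z'|+\frac15|Z'\setminus Z|$.

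Call the marking of a page of $Z$ a \emph{hit}. Since the thresholds are memoryless, each page of $Z$ is hit at its rate of exposure. A hit is charged at least $4/5$. If $|Z|=2$, it forces an eviction as well and is charged at least $1$.

\begin{claim}
\label{cl:stage}
The expected charge in a stage is at least $6\lambda/5$.
\end{claim}

To prove the claim, we show that charge accrues at expected rate at least $12$ in every state $Z$. The charge of a burst is attributed to the state in which the burst begins.
\begin{itemize}
\item If $|Z|\ge3$, hits occur at rate at least $15$, and $15\cdot\frac45=12$.
\item If $Z$ is a pair disjoint from $U$, then it cannot meet $V$. So $Z\subseteq W$, and hits occur at rate $12$.
\item If $Z$ is a pair with one page in $U$ and one in $W$, hits outside bursts occur at rate $11$. A burst hits the page in $U$ with probability $1-e^{-1/5}>1/10$. The total rate exceeds $12$.
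\item If $Z$ is a pair contained in $U$, hits outside bursts occur at rate $10$. The charge of a burst that starts from a pair is at least the number of removals from $Z$, since there are at least as many insertions. The total rate is at least $10+20(1-e^{-1/5})>12$.
\item Finally, let $Z$ be a pair with one page in $U$ and one in $V$. Hits outside bursts occur at rate $10$, so we need each burst to be charged $1/5$ in expectation. Let $T$ be the exposure added by the burst until $Z$ first becomes disjoint from $U$, and let $T=1/5$ if this does not happen. The expected number of hits up to this point is at least $\E T$. The charge up to this point is at least the number of removals from $Z$ plus $(|Z|-2)/5$. If $T<1/5$, then either $|Z|\ge3$, or the page in $V$ has been removed without being hit. So the expected charge is at least $\E T+\frac15\Pr[T<1/5]\ge1/5$.
\end{itemize}
The stage lasts for time $\lambda/10$, and the claim follows.

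In the endgame, the rate of charge is at least the number of classes being exposed. If both are exposed, the rate is at least $\min\{2,\ 3\cdot\frac45\}=2$. If only one is, then it contains all but at most one page of $Z$, and the rate is at least $\min\{1,\ 2\cdot\frac45\}=1$. Let $T^\pm$ be the second largest threshold in $P_{a^*}^\pm$, so that $\E T^\pm=H_\nu-1$. This class is exposed in the endgame for time $\max\{T^\pm-E^\pm,0\}$. By Claim~\ref{cl:stage} and \eqref{eq:exposure}, the expected charge per phase is at least
\[
\frac{6J\lambda}5+2(H_\nu-1)-\E[E^++E^-]\ \ge\ 2\ln\nu-2+\frac{J\sqrt\lambda}{5e}.
\]

\medskip\noindent\textbf{The ratio.}
Letting the number of phases grow, the competitive ratio is at least $\ln\nu-1+J\sqrt\lambda/(10e)-o(1)$. We have $\ln\nu\ge\ln k-(J+2)\ln2$. The assumption on $J$ gives $\lambda\ge0.99(\ln k)/J$ and $J\ln2\le0.007\sqrt{J\ln k}$. Also $J\sqrt\lambda/(10e)\ge0.036\sqrt{J\ln k}$. The theorem follows.
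\end{proof}

Setting $w_p=s_p$ changes all costs by a factor of at most $1+5/k$. So the same proof applies to the bit model.

\begin{corollary}
\label{cor:main}
For all large $k$, the randomized competitive ratio is at least $1.0002\ln k$ in both the fault and the bit model. Moreover, for fixed $R>1$ and $k\to\infty$:
\begin{enumerate}
\item[(a)] $\CR(k,g,R)=(1+o(1))\ln k$ if and only if $g=k^{o(1)}$.
\item[(b)] For fixed $m\ge3$ and $\ln k\le g\le k$, the optimal ratio for instances of overflow at most $m$ is $\ln k+\Theta(\sqrt{\ln k\ln g})$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the lower bounds, apply Theorem~\ref{thm:lower} with $J=\min\{\lfloor\log_2g\rfloor-1,\lfloor10^{-4}\ln k\rfloor\}$. This is $\Omega(\ln\min\{g,k\})$ when $g\ge4$. The upper bounds are Theorem~\ref{thm:few}, with $\eps\to0$ slowly in (a). Finally, $\CR(k,g,R)\ge H_{\lfloor k\rfloor}$ by~\cite{Fiat91}.
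\end{proof}

\subsection{An upper bound for any number of sizes}

One can avoid learning the exact size of a missing page by leaving out a second page with it. A suitable second page need not exist. In that case, however, the first page is easy to identify.

\begin{theorem}
\label{thm:two}
For every $g$ and every $\eps\in(0,1]$,
\[
\CR(k,g,R)\le(2+\eps)\ln k+O\big(R^8\eps^{-11}\ln(2R/\eps)\big).
\]
\end{theorem}

\begin{proof}
We keep the algorithm and parameters of Theorem~\ref{thm:few}(a), and change the tokens. Give each page a second independent color in $[Q]$. A \emph{group} is the set of pages with a given first color and a given value of $\lfloor\log_{1+\eps}w_p\rfloor$. A cell is now the set of pages of one group with a given second color and a given value of $\lfloor s_p\rfloor$. Each cell has a token as before, with guaranteed size $\lfloor s_p\rfloor$. Claim~\ref{cl:token} still holds.

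Each group also has a deterministic token. It sits on the least recently requested eligible page of the group, and its guaranteed size is the size of that page. The number of tokens is $M=O(Q^2R\ln(2R)/\eps)$, and \eqref{eq:master} holds as before.

Consider a hole on page $p$, in the first round in which it is open. Among the eligible pages of its group that were last requested before $p$, let its \emph{companion} $p'$ be one that stays eligible for the longest time. In the comparator, represent the hole as follows.
\begin{itemize}
\item For as long as the companion stays eligible, use the tokens of the cells of $p$ and $p'$. Their guaranteed sizes sum to at least $\lfloor s_p\rfloor+1\ge s_p$. Since $w_{p'}\le(1+\eps)w_p$, Claim~\ref{cl:token} bounds their total cost by $(2+O(\eps))\Lambda w_p$.
\item Afterwards, or from the start if there is no companion, use the deterministic token of the group. Every older page has been requested or retired, so this token sits on $p$ for as long as the hole is open. Its total cost in these rounds is at most $w_p$.
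\end{itemize}
In a calm round, these at most $2L$ tokens form a valid team, unless two pages of $O_t$ share a first color or a hole and its companion share a second color. Companions do not depend on the second colors. So this exception has probability at most $(L^2+L)/Q\le2\eps/K$, and we then use the background expert.

The comparator switches at most three times per hole. Its expected cost is at most
\[
(1+3\eps)AW_1+(2+O(\eps))AW_2+O(\eps A\cdot\opt+k).
\]
Since $W_1+W_2\le(1+2\eps)\opt$, the theorem follows from \eqref{eq:master} after rescaling $\eps$.
\end{proof}

\newpage
\appendix
\noindent{\large\bf Appendix}

\section{Tracking Lemma}
\label{app:track}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
We run mirror descent with learning rate $\eta=\eps/D$ and the entropy shifted by $1/N$. Let $q_0$ be uniform, and write $\tilde q_{t,i}=q_{t,i}+1/N$. The update is
\[
\tilde q_{t,i}=\max\big\{1/N,\ \tilde q_{t-1,i}\,e^{\eta(a_t-c_t(i))}\big\},
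\]
where $a_t\ge0$ is chosen so that $q_t$ sums to $1$. Such a value exists, since the sum is continuous in $a_t$, at most $1$ at $a_t=0$, and unbounded. Experts of infinite cost get probability $0$. We draw $e_t$ from $q_t$ by the maximal coupling.

Put $d_{t,i}=\eta^{-1}\ln(\tilde q_{t,i}/\tilde q_{t-1,i})$. Then $a_t\le c_t(i)+d_{t,i}$, with equality if $q_{t,i}>0$. The inequality $x-y\le x\ln(x/y)$ gives
\begin{equation}
\label{eq:log}
q_{t,i}-q_{t-1,i}\le\eta\,\tilde q_{t,i}\,d_{t,i}.
\end{equation}

\noindent\textbf{Dual value.}
Because of the shift, $\ln\tilde q_{t,i}$ ranges over an interval of length $\ln(N+1)$. Telescoping over each of the at most $z+1$ stretches on which $e_t^*$ is constant,
\[
\sum_ta_t\le\sum_tc_t(e_t^*)+(z+1)\frac{\ln(N+1)}\eta .
\]

\noindent\textbf{Service cost.}
Summing \eqref{eq:log} over $i$ gives $\sum_i\tilde q_{t,i}d_{t,i}\ge0$. Hence
\[
\E\,c_t(e_t)=a_t-\sum_iq_{t,i}d_{t,i}\le a_t+\frac1N\sum_id_{t,i}.
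\]
Over $T$ rounds the last terms sum to $(\eta N)^{-1}\sum_i\ln(\tilde q_{T,i}/\tilde q_{0,i})$. This is at most $0$ by Jensen's inequality, as $q_0$ is uniform.

\medskip\noindent\textbf{Movement cost.}
If $q_{t,i}>q_{t-1,i}$, then $d_{t,i}=a_t-c_t(i)\le a_t$. By \eqref{eq:log}, the probability of a switch is at most $\eta a_t\sum_i\tilde q_{t,i}=2\eta a_t$.

The left side of the lemma is therefore at most $(1+2\eta D)\sum_ta_t=(1+2\eps)\sum_ta_t$.
\end{proof}

\section{Rounding with a Safety Margin}
\label{app:round}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
As in the correlated rounding of~\cite{KT02}, we fix a list of random trials in advance and always use the first one that succeeds. Draw independent uniform numbers $\omega_{i,p}\in[0,1]$ for all pages $p$ and all $i\ge1$. Let $Y_i^t=\{p:\omega_{i,p}<x_p^t\}$. Call trial $i$ \emph{good} at time $t$ if $s(Y_i^t)\ge\Delta_t$, and \emph{bad} otherwise. Let $i_t$ be the first good trial, and put $Y^t=Y^t_{i_t}$. This set consists of live pages other than $r_t$.

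\medskip\noindent\textbf{Bad trials are rare.}
If $\Delta_t\le0$, every trial is good, and we set $\beta_t=0$. Otherwise set $\beta_t=\exp(-\delta^2\mu_t/(8R))$. By \eqref{eq:inv} and $K\ge2R$, for every page $p$,
\[
\E\,s(Y_i^t\setminus\{p\})-\Delta_t\ge\mu_t-R-\frac{\mu_t-K}{1+\delta}\ge\frac{\delta\mu_t}2 .
\]
A sum of independent nonnegative variables $X_j$ falls $y$ below its mean with probability at most $\exp(-y^2/(2\sum_j\E X_j^2))$. Here $\sum_j\E X_j^2\le R\mu_t$, so
\begin{equation}
\label{eq:tail}
\Pr[s(Y_i^t\setminus\{p\})<\Delta_t]\le\beta_t .
\end{equation}
Using $e^{-y}\le7!/y^7$ and $\mu_t\ge K$, we get $R\mu_t^2\beta_t\le7!\,8^7R^8\delta^{-14}K^{-5}\le\delta$. So in all cases
\[
\beta_t\le R\mu_t\beta_t\le\delta/K\le1/2 .
\]
A trial conditioned on being good has expected cost at most $2\sum_pw_px_p^t\le2R\mu_t$. This proves $\E\,w(Y^t)\le2R\mu_t$.

\medskip\noindent\textbf{Changes of trial are rare.}
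Let $z_t=\|x^t-x^{t-1}\|_1+\mathbf 1[\Delta_t\ne\Delta_{t-1}]$. We claim that a given trial turns from bad to good in round $t$ with probability at most $\beta_{t-1}z_t$. If $\Delta$ changes, this follows from \eqref{eq:tail}. Otherwise some page $p$ enters the sample while $s(Y_i^{t-1}\setminus\{p\})<\Delta_{t-1}$. These two events are independent, so \eqref{eq:tail} and a union bound over $p$ prove the claim. Symmetrically, the trial turns from good to bad with probability at most $\beta_tz_t$.

The event $i_{t-1}\ge i$ depends only on the trials before $i$, and
\[
\sum_{i\ge1}\Pr[i_{t-1}\ge i]\le\frac1{1-\beta_{t-1}}\le1+\frac{2\delta}K\le2 .
\]
Therefore $\Pr[i_t<i_{t-1}]\le2\beta_{t-1}z_t$ and $\Pr[i_t>i_{t-1}]\le2\beta_tz_t$.

\medskip\noindent\textbf{The cost.}
We have
\[
w(Y^t\setminus Y^{t-1})\le\sum_{i\le i_{t-1}}w(Y_i^t\setminus Y_i^{t-1})
+\mathbf 1[i_t<i_{t-1}]\,w(Y^{t-1}_{i_t})+\mathbf 1[i_t>i_{t-1}]\,w(Y^t).
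\]
The first term has expectation at most $(1+2\delta/K)\Gamma_t$. In the second, trial $i_t$ was bad at time $t-1$, so its cost is at most $R\Delta_{t-1}\le R\mu_{t-1}$. In the third, given the trials up to $i_{t-1}$, the set $Y^t$ is a fresh trial conditioned on being good. Hence
\[
b_t\le\Big(1+\frac{2\delta}K\Big)\Gamma_t+2R\mu_{t-1}\beta_{t-1}z_t+4R\mu_t\beta_tz_t\le\Gamma_t+\xi_t,
\qquad\xi_t:=\frac{6\delta}K(\Gamma_t+z_t).
\]
By Lemma~\ref{lem:frac}, $\sum_t\|x^t-x^{t-1}\|_1\le2\sum_t\Gamma_t\le4KA\cdot\opt$. The value $\Delta$ changes only when a page becomes live or is retired. By Lemma~\ref{lem:frac}(iii) and \eqref{eq:inv}, this happens at most $4\eps A\cdot\opt+2k/\delta$ times. It follows that $\sum_t\xi_t=O(\delta A\cdot\opt+k)$.
\end{proof}

\end{document}
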